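# A Short Convergence Proof for Quantized Inference with AQUA

Claude

*Autonomous unpublished manuscript*

## Abstract

AQUA approximates the posterior of a probabilistic program on a grid. Huang, Dutta and Misailovic showed that the resulting distribution function converges to the true one on a bounded box. We give a shorter, self-contained proof. AQUA's output is the program's density evaluated at rounded inputs, and this density is continuous almost everywhere, so bounded convergence applies. We assume that the density is bounded and has positive mass on the box, and that the branches of each conditional end with the same Interval Cubes. The original setting implies all three conditions. The proof propagates no Lipschitz constants and gives convergence in total variation. For Lipschitz densities it also recovers the $O(1/M)$ rate, with $M$ intervals per variable.

## 1 Introduction

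A probabilistic program describes a posterior distribution whose normalizing integral usually has no closed form. AQUA [1, 2] replaces this integral by a finite sum. It divides a box into cells and executes the program on tensors with one entry per cell. Its main guarantee [1, Theorem 3] says that the computed cumulative distribution function (CDF) converges to the true CDF on the box as the cells shrink.

The proof in [1] carries two interval endpoints and a Lipschitz constant through five expression cases and eight statement cases. It then bounds the integration error and combines the two bounds in a quotient estimate. *How much of this bookkeeping does convergence require?*

**Approach.** None of the constants are needed, and only one endpoint is. Reading the lower endpoints at a single cell turns AQUA into the ordinary interpreter, because a branch that is not taken has weight zero. AQUA therefore computes $f\circ q_M$, where $f$ is the program's density and $q_M$ rounds down to the grid. This tends to $f$ wherever $f$ is continuous.

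**Example.** The following program is explicitly admitted in [1, Section 3.3]:

```
b ~ Uniform(0,1)
if (b > 0.5) {x ~ Normal(0,1)} else {x ~ Normal(1,1)}
```

Its marginal in $x$ is smooth, but its joint density jumps across $b=1/2$. The Lipschitz invariant used in [1] thus fails here. The jump occupies a null set, so it does not affect our argument.

**Contributions.** The paper provides the following:

- **A shorter proof.** Theorem 3 follows from two short lemmas and bounded convergence, using no result of [1]. If Lipschitz continuity is taken as a hypothesis, the second lemma can be omitted.
- **A stronger conclusion.** For bounded densities of positive mass, and under AQUA's premise on joins, convergence holds in total variation. The density may be discontinuous.

## 2 Preliminaries

**Language Syntax and Semantics.** Expressions are built from variables, constants and *primitives*. The primitives are arithmetic operations, comparisons with values in $\{0,1\}$, and probability densities. We regard each as a total function $\mathbb R^k\to\mathbb R$, with value $0$ where its formula is undefined. Statements are

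$$S ::= \texttt{skip}\mid y=E\mid \texttt{factor}(E)\mid S_1;S_2\mid \texttt{if }(E)\ S_1\texttt{ else }S_2 ,$$

where guards take values in $\{0,1\}$ and block-local variables are dropped when their block ends.

The other constructs of [1] reduce to these. Sampling and `observe` statements are `factor` statements applied to a density. Loops have constant bounds and are unrolled. Array indices are constant, so array elements are scalar variables. A discrete choice compares a uniform variable with a threshold, as in the example.

A concrete state $(\rho,w)$ consists of a store of real values and a weight. Table 1 gives the usual density semantics [3].

**Probability Density.** Let $x_1,\dots,x_N$ be the sampled variables and fix a box $C=\prod_i[a_i,b_i]$ with $a_i<b_i$. Write $U$ for its volume and $h$ for its diameter. The *unnormalized density* $f(\boldsymbol x)\ge0$ is the final weight of a run that starts with the sampled variables set to $\boldsymbol x$ and with weight $1$. The true posterior on $C$ and its CDF are

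$$\pi(A)=\frac1z\int_A f,\qquad z=\int_C f,\qquad F_C(\boldsymbol x)=\pi\{\boldsymbol u\in C:\boldsymbol u\le\boldsymbol x\}.$$

## 3 Convergence of Density Cubes

### 3.1 Notation and Basic Definitions

Split each $[a_i,b_i]$ into $M_i$ equal half-open intervals, and put $M=\min_iM_i$. Their products are the *cells*, which cover $C$ up to a null set. Let $q_M(\boldsymbol x)$ be the lower corner of the cell containing $\boldsymbol x$. Then $\|q_M(\boldsymbol x)-\boldsymbol x\|\le h/M$.

**Definition 1 (Symbolic State)** An *Interval Cube* assigns a pair of real endpoints to each cell, and a *Density Cube* assigns a real number to each cell. A symbolic state $(\rho^\#,P)$ consists of an Interval Cube for each variable and one Density Cube.

AQUA stores cubes compactly and broadcasts them when they are combined [1, Section 3.2 and Example 4]. We write every cube at its full broadcast shape.

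**Definition 2 (Piecewise Analytic Primitive)** A primitive $\varphi:\mathbb R^k\to\mathbb R$ is *piecewise analytic* if there are affine functions $s_1,\dots,s_r$ with the following property. On each set where their signs ($-$, $0$ or $+$) are fixed, $\varphi$ agrees with a function that is real analytic on an open neighborhood of that set.

Arithmetic and comparisons have this property. So do the Normal, Uniform, Exponential, Beta, Gamma, Student-T, Laplace and Triangular densities of [1], and their mixtures, as functions of both argument and parameters. Their defining formulas are analytic and are selected by affine tests such as $\sigma>0$ or $a\le y\le b$. The same holds for built-in functions such as $\exp$, $\log$ and $|\cdot|$.

### 3.2 Analysis

Initially $P=1$, and the cube of $x_i$ records the $i$-th side of each cell. A constant $c$ evaluates to $[c,c]$. A primitive acts cell by cell, separately on lower and upper endpoints:

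$$\varphi\big([l_1,u_1],\dots,[l_k,u_k]\big)=\big[\varphi(l_1,\dots,l_k),\ \varphi(u_1,\dots,u_k)\big].$$

Table 1 restates the statement rules of [1, Figure 4].

**Table 1:** Concrete and symbolic semantics. The underline takes lower endpoints.

| $S$ | $[\![S]\!](\rho,w)$ | $[\![S]\!]^\#(\rho^\#,P)$ |
|---|---|---|
| `skip` | $(\rho,w)$ | $(\rho^\#,P)$ |
| $y=E$ | $(\rho[y\mapsto[\![E]\!]\rho],\,w)$ | $(\rho^\#[y\mapsto[\![E]\!]^\#\rho^\#],\,P)$ |
| `factor`$(E)$ | $(\rho,\,w\cdot[\![E]\!]\rho)$ | $(\rho^\#,\,P\cdot\underline{[\![E]\!]^\#\rho^\#})$ |
| $S_1;S_2$ | run $S_1$, then $S_2$ | run $S_1$, then $S_2$ |
| `if` $(E)\ S_1$ `else` $S_2$ | run $S_1$ if $[\![E]\!]\rho=1$, otherwise $S_2$ | run `factor`$(E);S_1$ and `factor`$(1-E);S_2$ separately, then join |

The *join* adds the two Density Cubes and keeps the Interval Cubes of the first state.

Let $\hat f_M$ be the step function whose value on each cell is the entry of the final Density Cube. AQUA returns

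$$\hat\pi_M(A)=\frac1{\hat z}\int_A\hat f_M,\qquad \hat z=\int_C\hat f_M,$$

with CDF $\hat F_{C,M}$. This is Algorithm 1 of [1], in exact arithmetic on the fixed box $C$.

### 3.3 Formal Guarantee of Accuracy

We use two assumptions.

- **(A1)** The two states in each join have the same Interval Cubes.
- **(A2)** The density $f$ is bounded on $C$, and $z>0$.

Neither narrows the original theorem. Assumption (A1) is the premise stated in [1, Definition 5], and $z>0$ is needed to define $F_C$. Boundedness follows from the Lipschitz continuity of $f$ used in [1]. It also follows directly from the restrictions imposed there on primitives, namely Lipschitz densities and division only by nonzero constants. Under those restrictions, each of the program's finitely many steps takes bounded values to bounded values.

**Lemma 1 (Rounding)** Under (A1), $\hat f_M=f\circ q_M$ on every cell.

*Proof of Lemma 1* Fix a cell. Let $R$ map a symbolic state to the concrete state formed by its lower endpoints and its density entry at that cell. We show by induction on $S$ that

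$$R\circ[\![S]\!]^\#=[\![S]\!]\circ R.$$

Primitives act on lower endpoints exactly as they act on numbers. The identity therefore holds for `skip`, assignment and `factor`, and it is preserved by sequencing.

Consider a conditional whose input state has image $(\rho,w)$, and let $e=[\![E]\!]\rho\in\{0,1\}$. By induction, the two states to be joined have images

$$[\![S_1]\!](\rho,\,we)\qquad\text{and}\qquad[\![S_2]\!](\rho,\,w(1-e)).$$

The one belonging to the branch taken is the concrete result. The other has weight $0$, since concrete statements change the weight only by multiplication. By (A1) their stores agree, so the join yields the concrete result.

Finally, $R$ maps the initial symbolic state to the cell's lower corner with weight $1$. The final density entry is therefore the value of $f$ at that corner. □

**Lemma 2 (Continuity)** If the primitives are piecewise analytic, then $f$ is continuous almost everywhere on $C$.

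*Proof of Lemma 2* Call a function on $C$ *regular* if it is analytic near almost every point. We show that $f$ is regular.

First, the sign of an analytic function $u$ is locally constant almost everywhere. This is clear where $u\ne0$, and also where $u$ and all its derivatives vanish. Any other point lies in $\{v=0,\ \nabla v\ne0\}$ for some partial derivative $v$ of $u$, of order at least $0$. These sets are countably many smooth hypersurfaces, so their union is null.

Now let $g=(g_1,\dots,g_k)$ have regular components, and let $\varphi$ be a primitive. Near almost every point, $g$ is analytic and all the $s_j\circ g$ have constant sign. There $\varphi\circ g$ is a composition of analytic functions. Hence primitives preserve regularity.

The initial values and weight are regular. Assignments and `factor` statements only apply primitives. After a conditional, each value and the weight have the form $e\,g_1+(1-e)\,g_2$, where $e$ is the guard and $g_1,g_2$ are the outputs of the branches. By induction on statements, the final weight $f$ is regular. □

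**Theorem 3 (Convergence of the Posterior)** *Assume (A1) and (A2). If the primitives are piecewise analytic, as those of Section 3.1 are, then*

$$\sup_{\boldsymbol x}\big|\hat F_{C,M}(\boldsymbol x)-F_C(\boldsymbol x)\big|\ \le\ \sup_{A}\big|\hat\pi_M(A)-\pi(A)\big|\ \longrightarrow\ 0\qquad(M\to\infty),$$

*where $A$ ranges over the measurable subsets of $C$. If $f$ is $\mu$-Lipschitz on $C$, then, for arbitrary primitives, both suprema are at most $\mu Uh/(zM)$ for all large $M$.*

*Proof of Theorem 3* By Lemmas 1 and 2, $\hat f_M=f\circ q_M\to f$ almost everywhere. Since $f$ is bounded, bounded convergence gives

$$\varepsilon_M:=\int_C|\hat f_M-f|\longrightarrow0.$$

In the Lipschitz case, Lemma 1 alone gives $\varepsilon_M\le\mu Uh/M$. In both cases $\hat z\to z>0$, so $\hat\pi_M$ is defined for large $M$.

Put $t=\hat\pi_M(A)\in[0,1]$. Then $\int_C(\mathbf 1_A-t)\hat f_M=0$ and $|\mathbf 1_A-t|\le1$, so

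$$\big|\hat\pi_M(A)-\pi(A)\big|=\frac1z\left|\int_C(\mathbf 1_A-t)(\hat f_M-f)\right|\le\frac{\varepsilon_M}{z}.$$

The CDFs are the case $A=\{\boldsymbol u\in C:\boldsymbol u\le\boldsymbol x\}$. □

In particular, $\hat F_{C,M}(\boldsymbol x)\to F_C(\boldsymbol x)$ for every $\boldsymbol x$, which is Theorem 3 of [1]. Taking $A$ to depend on only some coordinates gives the same guarantee for every marginal.

## 4 Role of the Assumptions

The proof is now complete. Two examples on $C=[0,1]$ show that neither (A1) nor boundedness can simply be dropped.

**Example 1 (Unequal Interval Cubes)** Consider

```
b ~ Uniform(0,1); y = 0
if (b > 0.5) {y = b} else {y = 1 - b}
factor(y)
```

Here $f(b)=\max(b,1-b)$ is Lipschitz and $F_C(1/2)=1/2$. The join keeps the first branch's cube for `y`, so $\hat f_M=q_M$ and $\hat F_{C,M}(1/2)\to1/4$.

A modified join could select, at each cell, the intervals of the branch taken at the lower corner. With that change, the proof of Lemma 1 works without (A1).

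**Example 2 (Unbounded Density)** Consider

```
x ~ Uniform(0,1); observe(Gamma(0.5,1), x*x - 0.5)
```

The density is integrable. It vanishes up to $1/\sqrt2$ and decreases after that point. The Pell equation $2k^2-M^2=1$ has infinitely many solutions. Along them, the cell starting at $k/M$ has unnormalized mass $f(k/M)/M\to\sqrt{2/\pi}$, where $\pi$ here denotes the usual constant. Earlier cells have mass $0$, and later cells have total mass at most $z$. A fixed positive share of $\hat\pi_M$ thus concentrates at $1/\sqrt2$. Since $F_C$ is continuous, the CDFs do not converge to it.

## 5 Related Work

**Quantized Inference.** The algorithm and the convergence theorem are due to Huang, Dutta and Misailovic [1, 2]. Theirs is the only earlier proof of the theorem that we know. The observation that the Density Cube is exact at lower corners is also theirs [1, Definition 8 and Lemma 1]. Our Lemma 1 proves it without the upper endpoints and continuity estimates that accompany it there. Executing both branches under a mask is the classical technique of if-conversion [4].

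**Riemann Sums and Discretization.** Convergence of Riemann sums for bounded, almost everywhere continuous functions is classical, being one direction of Lebesgue's criterion. Beutner, Ong and Zaiser [5] and Batz et al. [6] use Riemann sums to obtain convergent bounds for programs with recursion or loops. Their methods enclose the true values, whereas AQUA evaluates at corners. Garg et al. [7] and Wu et al. [8] study other discretizations. The final inequality in our proof is a standard form of posterior stability; see Sprungk [9].

**Regularity of Program Densities.** Lemma 2 is an elementary instance of known results. Zhou et al. [10] use analytic partitions to show that discontinuities form a null set in a first-order language. Mak et al. [11] and Huot et al. [12] prove almost everywhere differentiability for much richer languages. The hypersurface argument for zeros of analytic functions follows Mityagin [13]. We include the argument in full, so the proof depends on none of these results.

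## 6 Conclusion

When its joins meet their premise, AQUA evaluates the exact program density at rounded inputs. For a bounded density of positive mass built from the language's primitives, convergence of the posterior in total variation then follows from almost everywhere continuity. Lipschitz continuity is needed only for the stated rate.
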